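# Dimension-free polynomial meshes and optimization on product grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that if finitely many real compact sets have norming subsets with constant $c$ in degree $2n-1$, then the product of these subsets is norming in total degree $n$ with the same constant $c$, whatever the number of factors. For general compact sets the degree $2n-1$ cannot be lowered. If the factors are norming only in degree $n$, the product has constant $\mathcal{O}(c^8\log(n+1))$, and the logarithm cannot be removed. We obtain a dimension-free Coppersmith-Rivlin inequality for uniform grids, the sharp order $\log n$ for the Chebyshev grid with $n+1$ points per axis in every dimension, and dimension-free error estimates for polynomial optimization on product grids.

**2020 AMS subject classification:** 41A17, 41A63, 32U35, 65K05, 90C26.

**Keywords:** polynomial meshes, Cartesian products, dimension-free inequalities, Siciak extremal function, Chebyshev grids, uniform grids, polynomial optimization.

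## 1 Introduction

In this paper we study how the constant of a *polynomial mesh* behaves under Cartesian products. This question governs the accuracy of polynomial optimization by grid search in many variables.

Throughout, $\mathbb{P}_n$ is the space of real polynomials of total degree at most $n$ in the variables at hand, and $\|f\|_X$ is the sup-norm on a nonempty compact set $X$. We write $T_n$ for the Chebyshev polynomial and $\mathbb{T}$ for the unit circle. The letters $C,C_0,C_1$ denote *absolute* constants, and $C$ may change from line to line.

**Definition 1** *For compact sets $X\subset K\subset\mathbb{R}^m$ and a point $z\in\mathbb{R}^m$, let*

$$\Phi_n(z,X)=\sup\{|p(z)|:\ p\in\mathbb{P}_n,\ \|p\|_X\le 1\}\,,\qquad c_n(X,K)=\sup_{z\in K}\Phi_n(z,X)\,. \tag{1}$$

*We call $c_n(X,K)\in[1,\infty]$ the norming constant of $X$ in degree $n$.*

A polynomial mesh of $K$, in the sense of Calvi and Levenberg [4], is a sequence of finite sets $\mathcal{A}_n\subset K$ of polynomially growing cardinality for which $c_n(\mathcal{A}_n,K)$ is bounded.

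Consider products $X=X_1\times\dots\times X_d$ and $K=K_1\times\dots\times K_d$, where the factors may have different dimensions. Treating one factor at a time gives the standard estimate

$$c_n(X,K)\le\prod_{i=1}^d c_n(X_i,K_i)\,, \tag{2}$$

which is exponential in $d$. Estimates of this type underlie the optimization method of [13].

Piazzon and Vianello [9] observed that, for Chebyshev grids and total degree, the exponent $d$ can be dropped. Let $\mathcal{C}_\nu=\{\cos(j\pi/\nu),\ 0\le j\le\nu\}$. Their Proposition 1, which rests on the Dubiner distance, gives

$$c_n\big((\mathcal{C}_\nu)^d,[-1,1]^d\big)\le\frac{1}{\cos(n\pi/(2\nu))}\,,\qquad n<\nu\,. \tag{3}$$

The argument requires a Dubiner covering radius smaller than $\pi/(2n)$. It does not apply when $\nu=n$, and on uniform grids it needs a number of points per axis of order $n^2$.

Two other results point in the same direction. Siciak's product formula [11] states that the extremal function $\sup_n\Phi_n^{1/n}$ of a product is the *maximum* of those of the factors. It gives no information on grids, since the extremal function of a finite set is infinite off the set.

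On the other hand, Becker, Klein, Slote, Volberg and Zhang [2], following [12], considered polynomials of total degree $n$ and degree at most $k$ in each variable. They proved that products of $(k+1)$-point sets are norming with constant $B^n$, where $B$ depends on $k$ and on the separation of the nodes. This constant is independent of $d$, but exponential in $n$.

We show that the phenomenon behind (3) is shared by all polynomial meshes. Our main result, Theorem 1, gives for arbitrary real compact sets

$$\max_i c_n(X_i,K_i)\ \le\ c_n(X,K)\ \le\ \max_i c_{2n-1}(X_i,K_i)\,. \tag{4}$$

The theorem holds pointwise, so it is a finite degree form of Siciak's formula. For complex sets the upper bound holds with its right-hand side $c$ replaced by $2c+1$.

When the real factors are norming only in degree $n$, Theorem 2 gives

$$c_n(X,K)\le C\,\log(n+1)\,\max_i c_n(X_i,K_i)^8\,. \tag{5}$$

Examples with factors of dimension at most four show that the degree $2n-1$ in (4) and the logarithm in (5) are both optimal.

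In the last section we turn to the hypercube. We settle the case $\nu=n$ missing from (3), where the constant has order $\log n$ uniformly in $d$. We also extend the inequality of Coppersmith and Rivlin [5] for uniform grids to any number of variables.

The idea of the proof is to replace each pair $(X_i,z_i)$ by the same model pair $([-1,1],\cosh\delta)$, through a positive operator that does not increase degrees. Averaging over random grid points and extrapolating in a parameter is an idea used in [2]. Disintegration of a representing measure over the circle is used in the theory of polynomial hulls [1], and product formulas have been proved by synchronizing analytic discs [7]. The step that makes such arguments work at a finite degree is Lemma 1 below. As far as we know, this lemma and the estimates (4)-(5) are new.

## 2 Products of polynomial meshes

We begin with a single compact set $X\subset\mathbb{R}^m$ and a point $z\in\mathbb{R}^m$. For $\delta>0$ we always write $r=e^{-\delta}$, and we use the Poisson kernel

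$$P_r(\theta)=\sum_{j\in\mathbb{Z}}r^{|j|}e^{ij\theta}=\frac{\sinh\delta}{\cosh\delta-\cos\theta}\,.$$

Call a finite sum

$$g(\zeta,x)=\sum_{j\ge0}\zeta^jp_j(x)\,,\qquad p_j\in\mathbb{P}_j\,, \tag{6}$$

*admissible* if $\operatorname{Re}g>0$ on $\mathbb{T}\times X$. By the minimum principle, $\operatorname{Re}g(\zeta,x)>0$ then holds for all $|\zeta|\le1$ and $x\in X$. Define the set of polynomials

$$\mathcal{W}_\delta=\mathcal{W}_\delta(X)=\{g(r,\cdot):\ g\text{ admissible}\}\,.$$

This is a convex cone which contains the positive constants, and its elements are positive on $X$. It decreases as $\delta$ increases, as one sees by dilating $\zeta$. Moreover, for every polynomial $p$ we have $\lambda+p\in\mathcal{W}_\delta$ when $\lambda$ is large: take $g=\lambda+(\zeta/r)^{\deg p}\,p$.

The basic property of these cones is the following.

**Lemma 1** *For every $w\in\mathcal{W}_\delta$ and $N\ge1$ there is $q\in\mathbb{P}_{N-1}$ such that*

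$$\|\cosh(N\delta)-wq\|_X\le1\,. \tag{7}$$

*Consequently, if $k\ge0$ and $\Phi_{k+N-1}(z,X)<\cosh(N\delta)$, then*

$$w(z)>0\qquad\forall\, w\in\mathcal{W}_\delta\cap\mathbb{P}_k\,. \tag{8}$$

**Proof.** Let $w=g(r,\cdot)$ with $g$ admissible. Since $p_0$ is a positive constant, we can expand $1/g=\sum_{j\ge0}h_j(x)\zeta^j$, where

$$h_0=\frac1{p_0}\,,\qquad h_j=-\frac1{p_0}\sum_{l=1}^jp_l\,h_{j-l}\,.$$

By induction $h_j\in\mathbb{P}_j$. Set

$$q=\sum_{j=0}^{N-1}\sinh((N-j)\delta)\,h_j\in\mathbb{P}_{N-1}\,. \tag{9}$$

Fix $x\in X$. The function $1/g(\cdot,x)$ is holomorphic near the closed unit disc and has positive real part on it. Hence $u(\theta)=\sum_jh_j(x)\cos(j\theta)$ is positive, and

$$\frac1{2\pi}\int_{-\pi}^{\pi}uP_r\,d\theta=\sum_jh_j(x)r^j=\frac1{w(x)}\,.$$

Thus $w(x)\,uP_r\,d\theta/(2\pi)$ is a probability measure. Now

$$\frac1{2\pi}\int_{-\pi}^{\pi}\cos(N\theta)\cos(j\theta)P_r\,d\theta=\frac{r^{|N-j|}+r^{N+j}}2\,.$$

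This equals $r^j\cosh(N\delta)$ for $j\ge N$, and $r^j\cosh(N\delta)-\sinh((N-j)\delta)$ for $j<N$. Therefore the mean of $\cos(N\theta)$ with respect to our probability measure is $\cosh(N\delta)-w(x)q(x)$. This proves (7).

Suppose now that $w\in\mathcal{W}_\delta\cap\mathbb{P}_k$ and $w(z)\le0$. Applying (7) to $w-w(z)\in\mathcal{W}_\delta$, we get a polynomial in $\mathbb{P}_{k+N-1}$ that is bounded by $1$ on $X$ and equals $\cosh(N\delta)$ at $z$. This contradicts the assumption. $\square$

By duality, (8) produces the positive operator announced in the Introduction. The measure $\sigma$ in the next statement is needed only in Section 3. Under (8) one can always take $\sigma=0$.

**Lemma 2** *Let $\sigma\ge0$ be a measure on $X$ such that $\int w\,d\sigma\le w(z)$ for all $w\in\mathcal{W}_\delta\cap\mathbb{P}_k$. Then there are probability measures $\mu_t\ge\sigma$ on $X$, $t\in[-1,1]$, such that for every polynomial $p$ the function*

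$$Lp(t)=\int p\,d\mu_t$$

*is a polynomial in $t$ of degree at most $\deg p$. Moreover,*

$$Lp(\cosh\delta)=p(z)\quad\forall\, p\in\mathbb{P}_k\,,\qquad Lw(\cosh\delta)\ge0\quad\forall\, w\in\mathcal{W}_\delta\,. \tag{10}$$

**Proof.** The functional $p\mapsto p(z)-\int p\,d\sigma$ on $\mathbb{P}_k$ is nonnegative on $\mathcal{W}_\delta\cap\mathbb{P}_k$, and every polynomial belongs to $\mathbb{P}_k+\mathcal{W}_\delta$. By the extension theorem of M. Riesz, it extends to a linear functional $\Gamma$ on all polynomials which is nonnegative on $\mathcal{W}_\delta$.

On the space of finite sums $G(t,x)=\sum_jT_j(t)p_j(x)$ with $p_j\in\mathbb{P}_j$, consider the functional

$$G\mapsto\sum_jr^j\,\Gamma(p_j)\,.$$

With $g$ as in (6) we have $G(\cos\theta,x)=\operatorname{Re}g(e^{i\theta},x)$. So this functional is nonnegative whenever $G>0$ on $[-1,1]\times X$. Since the space contains the constants, the Hahn-Banach and Riesz representation theorems give a measure $\omega\ge0$ on $[-1,1]\times X$ with

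$$\int T_j(t)\,p(x)\,d\omega=r^j\,\Gamma(p)\,,\qquad j\ge\deg p\,. \tag{11}$$

Let $\pi_r$ be the image of $P_r\,d\theta/(2\pi)$ under $t=\cos\theta$, so that $\int T_j\,d\pi_r=r^j$. Taking $p=1$ in (11) shows that the first marginal of $\omega$ is $\Gamma(1)\pi_r$. We can thus disintegrate $d\omega=d\omega_t(x)\,d\pi_r(t)$, where each $\omega_t\ge0$ has mass $\Gamma(1)=1-\sigma(X)$.

Given $p$, put $f(t)=\int p\,d\omega_t-\Gamma(p)$. By (11), $\int T_jf\,d\pi_r=0$ for $j\ge\deg p$. In view of the formula for $P_r$, the Chebyshev coefficients of $f(t)/(\cosh\delta-t)$ vanish from the index $\deg p$ on. Hence $f$ agrees almost everywhere with a polynomial of degree at most $\deg p$ that vanishes at $\cosh\delta$.

Set $\mu_t=\omega_t+\sigma$. Then $\int p\,d\mu_t$ agrees almost everywhere with a polynomial $Lp$ of degree at most $\deg p$, and

$$Lp(\cosh\delta)=\Gamma(p)+\int p\,d\sigma\,.$$

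This gives (10). There are countably many monomials, so a single null set of exceptional $t$ serves for all $p$. For each exceptional $t$, redefine $\mu_t$ as a weak\* limit of measures $\mu_{t'}$, with $t'\to t$ not exceptional. $\square$

We can now prove the main result. In a product of the spaces $\mathbb{R}^{m_i}$, we call the variables of one factor a *block*.

**Theorem 1** *Let $X_i\subset\mathbb{R}^{m_i}$ be compact and $z_i\in\mathbb{R}^{m_i}$, $1\le i\le d$. Set $X=X_1\times\dots\times X_d$ and $z=(z_1,\dots,z_d)$. Let $k,N\ge1$, and assume that*

$$c=\max_i\Phi_{k+N-1}(z_i,X_i)<\infty\,.$$

*Then every $p\in\mathbb{P}_n$ of degree at most $k$ in each block satisfies*

$$|p(z)|\le\cosh\Big(\frac nN\operatorname{arccosh}c\Big)\,\|p\|_X\,. \tag{12}$$

*In particular, for all $n\ge1$,*

$$\max_i\Phi_n(z_i,X_i)\le\Phi_n(z,X)\le\max_i\Phi_{2n-1}(z_i,X_i)\,. \tag{13}$$

**Proof.** Take $\delta>0$ with $\cosh(N\delta)>c$. Lemmas 1 and 2 provide measures $\mu_{i,t}$ on each $X_i$. Consider

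$$F(t)=\int p\ d(\mu_{1,t}\otimes\dots\otimes\mu_{d,t})\,,\qquad t\in[-1,1]\,.$$

Clearly $|F|\le\|p\|_X$ on $[-1,1]$. Expanding $p$ in monomials, we see that $F$ is a polynomial of degree at most $n$ and that $F(\cosh\delta)=p(z)$. By the extremal growth property of Chebyshev polynomials,

$$|p(z)|\le T_n(\cosh\delta)\,\|p\|_X=\cosh(n\delta)\,\|p\|_X\,.$$

Letting $\delta$ decrease to $N^{-1}\operatorname{arccosh}c$ gives (12).

The upper bound in (13) is the case $k=N=n$. The lower bound follows by considering polynomials that depend on one block only. $\square$

**Remark 1** Taking the supremum over $z\in K$ in (13) gives (4). Thus, if $\{\mathcal{A}^i_n\}$ are polynomial meshes of the sets $K_i$ with constant $c$, then $\{\mathcal{A}^1_{2n-1}\times\dots\times\mathcal{A}^d_{2n-1}\}$ is a polynomial mesh of $K$ with the same constant.

Any fixed oversampling ratio already removes the dependence on $d$. Indeed, for $\tau>0$, (12) shows that meshes of degree $n+\lceil\tau n\rceil-1$ yield the constant $\cosh(\tau^{-1}\operatorname{arccosh}c)$ in degree $n$.

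The method also applies in $\mathbb{C}^m$, where $\Phi_n$ is defined with complex polynomials. For real $X$ and $z$ the two definitions agree, as one sees by taking real parts.

**Proposition 1** *Let $X_i\subset\mathbb{C}^{m_i}$ be compact, $z_i\in\mathbb{C}^{m_i}$, and $\phi_j=\max_i\Phi_j(z_i,X_i)$. Let $k,N\ge1$, and assume that*

$$B=\min\big\{(2\phi_{k+N-1}+1)^{1/N},\ 3\,\phi_k^{2/k}\big\}<\infty\,. \tag{14}$$

*Then $|p(z)|\le B^n\|p\|_X$ for every complex polynomial $p$ of total degree at most $n$ and degree at most $k$ in each block.*

**Proof.** For the $i$-th factor, let $V$ be the space of sums (6) with complex coefficients $p_j$ of degree at most $\min(j,k)$. Say that $r\in(0,1)$ is *good* if $\operatorname{Re}g(r,z_i)>0$ for every $g\in V$ such that $\operatorname{Re}g>0$ on $\mathbb{T}\times X_i$.

Suppose that $r$ is good. If $|g|<1$ on $\mathbb{T}\times X_i$, we can apply the definition to $1-\lambda g$ for every $\lambda\in\mathbb{T}$, and obtain $|g(r,z_i)|<1$. So the functional $g\mapsto g(r,z_i)$ has norm one and maps $1$ to $1$. It is therefore represented by a probability measure on $\mathbb{T}\times X_i$. As in Lemma 2, this measure has the form $d\mu_{i,\zeta}(x)\,P_r(\theta)\,d\theta/(2\pi)$, where $\theta=\arg\zeta$.

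Let $h$ be a polynomial of degree $l\le k$ in the $i$-th block, and put $f(\zeta)=\int h\,d\mu_{i,\zeta}-h(z_i)$. Then $\int\zeta^jfP_r\,d\theta=0$ for $j\ge l$, that is, $\zeta^{l-1}fP_r\in H^\infty$. Since

$$\frac{\zeta}{P_r}=\frac{(\zeta-r)(1-r\zeta)}{1-r^2}\,,$$

the function $\zeta^l\int h\,d\mu_{i,\zeta}$ belongs to $H^\infty$ and takes the value $r^lh(z_i)$ at $r$.

If $r$ is good for all the factors, it follows that $\zeta^n\int p\,d(\mu_{1,\zeta}\otimes\dots\otimes\mu_{d,\zeta})$ belongs to $H^\infty$ and equals $r^np(z)$ at $r$. By the maximum principle, $|p(z)|\le r^{-n}\|p\|_X$.

It remains to show that every $r<1/B$ is good. Let $g\in V$ have positive real part on $\mathbb{T}\times X_i$.

First assume that $r^{-N}>2\phi_{k+N-1}+1$. If $\operatorname{Re}g(r,z_i)\le0$, we may subtract $g(r,z_i)$ from $g$ and assume that $w=g(r,\cdot)$ vanishes at $z_i$. Define $h_j$ and $q$ as in Lemma 1. For $x\in X_i$, let $u(\theta)=\operatorname{Re}(1/g(\zeta,x))$. The mean of $\zeta^j(\zeta^{-N}-r^N)P_r$ is $r^{|j-N|}-r^{N+|j|}$, which vanishes for $j\le0$. Hence

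$$\frac{w(x)}{2\pi}\int_{-\pi}^{\pi}(\zeta^{-N}-r^N)\,uP_r\,d\theta=\frac{w(x)}2\sum_{j\ge0}h_j(x)\big(r^{|j-N|}-r^{N+j}\big)=\sinh(N\delta)-w(x)q(x)\,.$$

The left-hand side has modulus at most $(1+r^N)\,|w(x)|\operatorname{Re}(1/w(x))\le1+r^N$. Evaluating the right-hand side at $z_i$ gives

$$\phi_{k+N-1}\ge\frac{\sinh(N\delta)}{1+r^N}=\frac{r^{-N}-1}2\,,$$

a contradiction.

Next assume that $3r\phi_k^{2/k}<1$. Here we follow the classical argument for the Bohr radius [3]. Carathéodory's inequality gives $\|p_j\|_{X_i}\le2\operatorname{Re}p_0$ for $j\ge1$. Taking powers of polynomials shows that $\phi_j^{\lfloor k/j\rfloor}\le\phi_k$ for $1\le j\le k$, so $\phi_{\min(j,k)}\le\phi_k^{2j/k}$ for all $j\ge1$. Therefore

$$\operatorname{Re}g(r,z_i)\ge\Big(1-2\sum_{j\ge1}\big(r\phi_k^{2/k}\big)^j\Big)\operatorname{Re}p_0>0\,.\qquad\square$$

**Remark 2** With $k=N=n$ we get $\Phi_n(z,X)\le2\phi_{2n-1}+1$. With $k=n$ and $N\to\infty$ we recover Siciak's product formula.

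Some loss with respect to (13) is unavoidable in the complex case. Take $X=[-1,1]^2$, $z=(R,iR)$ with $R$ large, and $p=x_1-ix_2$. Then $\Phi_1(z,X)\ge\sqrt2\,R$, whereas $\phi_1\le R+1$.

## 3 Products without oversampling

We return to real sets, and suppose that the factors are norming only in degree $n$. A monomial of total degree at most $n$ has degree above $n/2$ in at most one block. We shall use this fact to treat the high degrees as a perturbation.

Consider one factor $(X,z)$ and a pair $(k,\delta)$ for which (8) holds. For $f\in C(X)$ set

$$\|f\|_{k,\delta}=\inf\{w(z):\ w\in\mathcal{W}_\delta\cap\mathbb{P}_k,\ |f|\le w\text{ on }X\}\,.$$

This is a seminorm, bounded by $\|f\|_X$. For a linear functional $\Lambda$ on $\mathbb{P}_n$, let $\|\Lambda\|^*_{k,\delta}$ be the least $A$ such that $|\Lambda p|\le A\|p\|_{k,\delta}$ on $\mathbb{P}_n$. If $k$ decreases or $\delta$ increases, then (8) remains true and $\|\Lambda\|^*_{k,\delta}$ does not increase.

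If $E_i$ is a functional on the polynomials of the $i$-th block, $E_ip$ will denote the polynomial in the remaining blocks obtained by applying $E_i$ to $p$.

**Lemma 3** *Let $0\le k<n/2$, and let (8) hold for each $(X_i,z_i)$. Let $E_1,\dots,E_d$ be functionals that vanish on $\mathbb{P}_{n-k-1}$ and satisfy $\|E_i\|^*_{k,\delta}\le A$. Then, for every $p\in\mathbb{P}_n$,*

$$\Big|\sum_{i=1}^d(E_ip)(z)\Big|\le A\cosh(k\delta)\,\|p\|_X\,.$$

**Proof.** We may assume $A>0$. By the Hahn-Banach theorem, $E_i$ is given by a signed measure on $X_i$, of total mass zero, such that $|\int f\,dE_i|\le A\|f\|_{k,\delta}$ on $C(X_i)$. Taking the supremum over $|f|\le w$ shows that $\sigma=|E_i|/A$ satisfies the assumption of Lemma 2. With the measures provided by that lemma, $\mu_{i,t}\pm E_i/A$ are probability measures.

Integrate $p$ against their product, with the same sign in every factor, and expand. The terms containing two or more of the $E_i$ vanish, because $2(n-k)>n$. The result is thus $F(t)\pm R(t)/A$, where

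$$F(t)=\int p\ d\bigotimes_j\mu_{j,t}\,,\qquad R(t)=\sum_i\int E_ip\ d\bigotimes_{j\ne i}\mu_{j,t}\,.$$

It follows that $|R|\le A\|p\|_X$ on $[-1,1]$. Each $E_ip$ has total degree at most $k$. So $R$ is a polynomial of degree at most $k$, and $R(\cosh\delta)=\sum_i(E_ip)(z)$. The Chebyshev growth bound concludes the proof. $\square$

**Lemma 4** *For a single factor $(X,z)$ the following hold.*

*(a) If (8) holds and $L$ is given by Lemma 2, then $\Lambda p=Lp(\cosh\delta)$ satisfies $\|\Lambda\|^*_{k,2\delta}\le8e^{n\delta}$.*

*(b) Let $1\le N\le n+1$, $\Phi_n(z,X)<\infty$ and $\cosh(N\delta)\ge2\Phi_{k+N-1}(z,X)+1$. Then there is a functional $\Lambda$ on $\mathbb{P}_n$ such that $\Lambda p=p(z)$ on $\mathbb{P}_{n-N+1}$ and $\|\Lambda\|^*_{k,\delta}\le2\Phi_n(z,X)$.*

**Proof.** (a) Let $p\in\mathbb{P}_n$ and $|p|\le w$ on $X$, where $w=g(r^2,\cdot)\in\mathbb{P}_k$ and $g$ is admissible. For $\zeta\in\mathbb{T}$ and $x\in X$, Harnack's inequality between the points $r\zeta$ and $r^2$ gives

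$$\operatorname{Re}g(r\zeta,x)\ge\frac{(1-r^2)(1-r^4)}{4\,|1-r^3\zeta|^2}\,w(x)\,.$$

The function $\kappa(\zeta)=(\zeta/r)^n(1-r^4)^2(1-r^3\zeta)^{-2}$ has $\kappa(r)=1$. Since $4(1+r^2)<8$, it satisfies

$$|\kappa(\zeta)|\,w(x)<8r^{-n}\operatorname{Re}g(r\zeta,x)\qquad\text{on }\mathbb{T}\times X\,.$$

This remains true if we replace $\kappa$ by a Taylor polynomial of high order, normalized to equal $1$ at $r$. As $\kappa$ is divisible by $\zeta^n$, both sums $8r^{-n}g(r\zeta,x)\pm\kappa(\zeta)p(x)$ are admissible. Hence $8r^{-n}w\pm p\in\mathcal{W}_\delta$, and (10) gives $|\Lambda p|\le8r^{-n}w(z)$.

(b) Condition (8) holds by Lemma 1. Let $p\in\mathbb{P}_{n-N+1}$ and $|p|\le w$ on $X$, with $w\in\mathcal{W}_\delta\cap\mathbb{P}_k$. Take $q$ as in (7) and put $\gamma=\cosh(N\delta)$. Then $\|pq\|_X\le\gamma+1$, while

$$w(z)q(z)\ge\gamma-\Phi_{k+N-1}(z,X)\ge\frac{\gamma+1}2\,.$$

Since $pq\in\mathbb{P}_n$, we obtain $|p(z)|\le2\Phi_n(z,X)\,w(z)$. It remains to extend $p\mapsto p(z)$ from $\mathbb{P}_{n-N+1}$ to $\mathbb{P}_n$ by the Hahn-Banach theorem, using the seminorm $\|\cdot\|_{k,\delta}$. $\square$

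**Theorem 2** *Let $X_i\subset\mathbb{R}^{m_i}$ be compact, $z_i\in\mathbb{R}^{m_i}$, $n\ge1$, and $c=\max_i\Phi_n(z_i,X_i)<\infty$. Then*

$$\Phi_n(z,X)\le C\,c^8\log(n+1)\,.$$

**Proof.** Put $b=\max_i\Phi_{\lfloor3n/4\rfloor}(z_i,X_i)\le c$, and take any $\beta>0$ with $\cosh\beta\ge2b+1$. Define

$$\delta=\frac{4\beta}n\,,\qquad s_l=\big\lfloor2^{-l}\lceil n/2\rceil\big\rfloor\,,\qquad k_l=s_l-1\,,\qquad\delta_l=2^{l+1}\delta\,,\qquad N_l=s_{l+1}+1\,.$$

Let $\ell$ be the first index with $s_\ell=0$, so that $\ell\le\log_2(n+1)$. For $0\le l<\ell$ we have $k_l<2^{-l-1}n$ and $N_l>2^{-l-2}n$. Also $s_l+s_{l+1}\le3(n+1)/4$. Hence

$$k_l\delta_l\le4\beta\,,\qquad N_l\delta_l\ge\beta\,,\qquad k_l+N_l-1\le3n/4\,. \tag{15}$$

By Lemma 1, (8) holds for each pair $(k_l,\delta_l)$. It also holds for the pair $(\lfloor n/2\rfloor,\delta)$, by taking $N=\lfloor n/4\rfloor+1$.

Apply Lemma 2 to this last pair, and set $\Lambda^0_ip=L_ip(\cosh\delta)$. The functional $\Lambda_i^0$ agrees with evaluation at $z_i$ on $\mathbb{P}_{\lfloor n/2\rfloor}=\mathbb{P}_{n-s_0}$. Since the $L_i$ do not increase the degree of any polynomial, the proof of Theorem 1 gives

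$$|(\Lambda^0_1\otimes\dots\otimes\Lambda^0_d)\,p|\le\cosh(4\beta)\,\|p\|_X\qquad\forall\, p\in\mathbb{P}_n\,.$$

For $1\le l\le\ell$, let $\Lambda_i^l$ be any functional on $\mathbb{P}_n$ that agrees with evaluation at $z_i$ on $\mathbb{P}_{n-s_l}$. In particular, $\Lambda_i^\ell$ is this evaluation. The difference $E_i^l=\Lambda_i^{l+1}-\Lambda_i^l$ vanishes on $\mathbb{P}_{n-k_l-1}$.

Substitute $\Lambda_i^0=\Lambda_i^\ell-\sum_{l<\ell}E_i^l$ in the tensor product. Terms with differences in two distinct blocks vanish on $\mathbb{P}_n$, so

$$p(z)=(\Lambda^0_1\otimes\dots\otimes\Lambda^0_d)\,p+\sum_{l<\ell}\ \sum_{i=1}^d(E_i^lp)(z)\,.$$

Lemma 3 and (15) now yield

$$\Phi_n(z,X)\le\cosh(4\beta)\Big(1+\sum_{l<\ell}\max_i\|E_i^l\|^*_{k_l,\delta_l}\Big)\,. \tag{16}$$

By Lemma 4(a), $\|\Lambda_i^0\|^*_{k_0,\delta_0}\le8e^{4\beta}$. By Lemma 4(b) with $N=N_l$, we can choose $\Lambda_i^{l+1}$ so that $\|\Lambda_i^{l+1}\|^*_{k_l,\delta_l}\le2c$. By monotonicity the same bound holds for the pair $(k_{l+1},\delta_{l+1})$, when $l+1<\ell$.

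The sum in (16) is then at most $8e^{4\beta}+4c\ell$. We conclude by taking $\cosh\beta=2b+1$, for which $e^\beta\le6c$. $\square$

Both Theorem 1 and Theorem 2 are sharp in their dependence on the degree.

**Proposition 2** *(a) For every $n\ge2$ there are compact sets $X_1\subset\mathbb{R}$, $X_2\subset\mathbb{R}^4$ and real points $z_1,z_2$ such that*

$$\Phi_n(z,X_1\times X_2)>\max_i\Phi_{2n-2}(z_i,X_i)\,.$$

*(b) For every $n\ge8$ and $d=\lfloor\log_2n\rfloor-2$, there are compact sets $X_1,\dots,X_d\subset\mathbb{R}^4$ and real points $z_i$ such that $\Phi_n(z_i,X_i)\le2$ for all $i$, while $\Phi_n(z,X)\ge d/16$.*

*Taking $K_i=X_i\cup\{z_i\}$ gives the same statements for norming constants.*

**Proof.** We first show how to simulate variables of prescribed degree. Let $S\subset\mathbb{R}^2$ be a triangle, $a\in\mathbb{R}^2$, and $e_1,e_2$ positive integers. Give the monomial $u^jv^l$ the *weight* $je_1+le_2$. For $\rho>0$, consider the polynomials

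$$u=\frac{y_1-s_1^{e_1}}\rho\,,\qquad v=\frac{y_2-s_2^{e_2}}\rho$$

of the variables $(s_1,y_1,s_2,y_2)\in\mathbb{R}^4$. They have degrees $e_1$ and $e_2$, and $(s_1,s_2,u,v)$ are global coordinates on $\mathbb{R}^4$. In these coordinates, let $Y_\rho=[-1,1]^2\times S$ and $z_\rho=(0,0,a)$. We claim that, for each $M$,

$$\limsup_{\rho\to0}\Phi_M(z_\rho,Y_\rho)\le\sup\{|f(a)|:\ f(u,v)\text{ has weight at most }M,\ \|f\|_S\le1\}\,. \tag{17}$$

Consider the products $s_1^{\alpha_1}y_1^{\gamma_1}u^j\,s_2^{\alpha_2}y_2^{\gamma_2}v^l$ of degree at most $M$, with $\alpha_1<e_1$ and $\alpha_2<e_2$. Their number is $\dim\mathbb{P}_M$, as one sees by dividing the exponents of $s_1,s_2$ in the usual monomials by $e_1,e_2$ with remainder.

As $\rho\to0$, in the new coordinates these products converge locally uniformly to the distinct monomials $s_1^{\alpha_1+e_1\gamma_1}u^j\,s_2^{\alpha_2+e_2\gamma_2}v^l$, which are linearly independent on $[-1,1]^2\times S$. So for small $\rho$ the products form a basis of $\mathbb{P}_M$, and $\Phi_M(z_\rho,Y_\rho)$ tends to the norm of evaluation at $(0,0,a)$ on the span of the limit monomials. Setting $s_1=s_2=0$ in this span gives (17).

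(a) Take $(e_1,e_2)=(n-1,n)$, $S=\{u,v\ge0,\ u+v\le1\}$ and $a=(1,-1)$. A polynomial of weight at most $2n-2$ has the form $f(u)+\lambda v$. If it is bounded by $1$ on $S$, then $|f(1)|\le1$ and $|\lambda|\le2$. So the right-hand side of (17) is at most $3$ for $M=2n-2$.

Let $X_2=Y_\rho$ and $z_2=z_\rho$. Let $X_1=[0,1]$ and $z_1=-\eta$, where $\eta>0$ is so small that $\Phi_{2n-2}(z_1,X_1)=T_{2n-2}(1+2\eta)\le3$. With $x$ the variable of $X_1$, the polynomial

$$p=1-2(v+xu)$$

has degree $n$, is bounded by $1$ on $X_1\times X_2$, and equals $3+2\eta$ at $z$. It suffices to take $\rho$ small.

(b) For the $i$-th factor take $(e_1,e_2)=(1,\,n+1-2^{i+1})$, $S=\{|v|\le u\le1\}$ and $a=(0,4^{-i-2})$. Since $2e_2>n$, a polynomial of weight at most $n$ has the form $f(u)+v\,h(u)$ with $\deg h<2^{i+1}$.

If it is bounded by $1$ on $S$, then $|f|\le1$ and $|uh|\le1$ on $[0,1]$. Markov's inequality gives $|h(0)|\le2\cdot4^{i+1}$, so the value at $a$ has modulus at most $3/2$. By (17), for small $\rho$ the pair $(X_i,z_i)=(Y_\rho,z_\rho)$ satisfies $\Phi_n(z_i,X_i)\le2$.

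The polynomial $R_i(u)=(1+T_{2^i}(1-2u))/2$ maps $[0,1]$ to itself, with $R_i(0)=1$ and $R_i'(0)=-4^i$. Set

$$p=\sum_{i=1}^dv_i\,\frac{1-R_i(u_i)}{u_i}\prod_{j<i}R_j(u_j)\,.$$

The $i$-th term has degree at most $(n+1-2^{i+1})+(2^{i+1}-3)\le n$. On $X$ we have $|v_i|\le u_i$, and telescoping gives $|p|\le1-\prod_iR_i(u_i)\le1$. Finally, $p(z)=\sum_i4^{-i-2}\,4^i=d/16$. $\square$

## 4 Optimization on product grids

We now specialize to the hypercube. Our first example is the Chebyshev grid with $n+1$ points per axis. No product grid with fewer points on some axis has a finite norming constant in degree $n$. Here (2) gives $(C\log(n+1))^d$, and Theorem 2 gives a fixed power of $\log(n+1)$. An explicit choice of the functionals in (16) yields the exact order.

**Theorem 3** *For all $n,d\ge1$ and every $p\in\mathbb{P}_n$,*

$$\|p\|_{[-1,1]^d}\le C\log(n+1)\,\|p\|_{(\mathcal{C}_n)^d}\,. \tag{18}$$

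*The order $\log(n+1)$ is optimal for every $d$.*

**Proof.** Optimality follows from the lower bound in (4), since $c_n(\mathcal{C}_n,[-1,1])$ is the classical Lebesgue constant, of order $\log(n+1)$.

For $n\le2$ the upper bound follows from Theorem 2. Let $n\ge3$, and keep the notation of the proof of that theorem. Then $\ell\ge2$, and $s_l\ge2^{-l-2}n$ for $l<\ell$. By (3), $b\le1/\cos(3\pi/8)$, so $\beta$ can be any sufficiently large absolute constant. It is enough to bound each term of the sum in (16) by an absolute constant. We work with a single factor, and write $z=\cos\varphi$ and $\theta_j=j\pi/n$.

*Step 1: discrete multipliers.* For a real even sequence $a$ supported in $|\xi|<n$, set

$$K_a(\theta)=\sum_\xi a(\xi)e^{i\xi\theta}\,,\qquad S_ap(\cos\theta)=\frac1{2n}\sum_{j=0}^{2n-1}p(\cos\theta_j)\,K_a(\theta-\theta_j)\,.$$

Then $S_aT_j=a(j)T_j$ for $j\le n$, and $S_ap$ always has degree less than $n$. So $S_a$ does not increase degrees.

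We shall use a standard consequence of summation by parts. If $\psi$ is smooth and supported in $[-1,1]$, and $s\ge1$, then

$$\Big|\sum_\xi\psi(\xi/s)e^{i\xi\theta}\Big|\le C\,\|\psi\|_{C^6}\,\frac{s}{(1+s|\theta|)^6}\,. \tag{19}$$

Here and below, $|\theta|$ denotes the distance from $\theta$ to $2\pi\mathbb{Z}$.

*Step 2: a Harnack inequality.* We claim that there is $C_0$ such that, if $n\tau\ge C_0$ and $w\in\mathcal{W}_\tau(\mathcal{C}_n)$ has degree at most $n/2$, then

$$w(\cos\theta)\le3\,\big(1+|\theta-\varphi|/\tau\big)^4\,w(\cos\varphi)\,. \tag{20}$$

Fix a smooth even $\psi$, supported in $[-1,1]$ and positive in $(-1,1)$, with $\psi(0)=1$ and nonnegative Fourier transform. The convolution square of a suitable bump will do. For $a=\psi(\cdot/n)$, Poisson summation gives $K_a\ge0$. So $S_a$ is a positive operator that fixes the constants.

Write $w=g(e^{-\tau},\cdot)$ with $g$ admissible, and consider

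$$H(\alpha_1,\alpha_2)=\sum_j(\alpha_1\alpha_2)^j\,(S_ap_j)\Big(\frac{\alpha_1^2+\alpha_2^2}{2\alpha_1\alpha_2}\Big)\,.$$

This is a polynomial with positive real part on $\mathbb{T}^2$, and

$$v(\theta):=S_aw(\cos\theta)=H\big(e^{(-\tau+i\theta)/2},\,e^{(-\tau-i\theta)/2}\big)\,.$$

Rotating a point of modulus $e^{-\tau/2}$ by an angle $\eta/2$ changes its Poisson kernel by a factor of at most

$$\Big(1+\frac{|\eta|}{2(e^{\tau/2}-1)}\Big)^2\le(1+|\eta|/\tau)^2\,.$$

The Poisson formula for $\operatorname{Re}H$ in the bidisc therefore gives

$$0<v(\theta+\eta)\le(1+|\eta|/\tau)^4\,v(\theta)\,. \tag{21}$$

Next take $\tilde a=\tilde\psi(\cdot/n)$, where $\tilde\psi$ is a fixed smooth even function, supported in $[-1,1]$ and equal to $1/\psi$ on $[-1/2,1/2]$. Then $K_{\tilde a}$ has mean $1$, and

$$w(\cos\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}K_{\tilde a}(\eta)\,v(\theta+\eta)\,d\eta\,.$$

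For $n\tau\ge1$, (21) implies $|v(\theta+\eta)-v(\theta)|\le4(n\tau)^{-1}(1+n|\eta|)^4\,v(\theta)$. Together with (19), this gives

$$|w(\cos\theta)-v(\theta)|\le\frac C{n\tau}\,v(\theta)\le\frac12\,v(\theta)$$

when $C_0$ is large. Now (20) follows from (21). From here on we fix $\beta\ge\max(1,C_0)$, so that (20) applies with $\tau=\delta_l$ for every $l$.

*Step 3: the functionals.* Fix a smooth $\chi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $1\le l<\ell$, choose

$$\Lambda^lp=S_{a_l}p(z)\,,\qquad a_l(\xi)=\chi\big((|\xi|-n)/s_l\big)\,.$$

This functional agrees with evaluation at $z$ on $\mathbb{P}_{n-s_l}$, as required. For $1\le l<\ell$ we can write $E^lp=\sum_j\lambda_j\,p(\cos\theta_j)$ on $\mathbb{P}_n$, with

$$|\lambda_j|\le C\,\frac{s_l}n\,\big(1+s_l|\theta_j-\varphi|\big)^{-6}\,. \tag{22}$$

For $l\le\ell-2$ this follows from (19). Indeed, $2\le s_l/s_{l+1}\le3$, so $a_{l+1}-a_l$ consists of two uniformly smooth bumps of width $s_l$. For $l=\ell-1$ we have $s_l=1$, and $E^lp$ is the $T_n$-term of $p$ evaluated at $z$. In that case $\lambda_j=(-1)^jT_n(z)/(2n)$. Since $n/8\le s_1\le n/3$, the weights of $\Lambda^1$ itself satisfy (22) with $l=0$.

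Suppose that $|p|\le w$ on $\mathcal{C}_n$, where $w\in\mathcal{W}_{\delta_l}\cap\mathbb{P}_{k_l}$. Since $1/\delta_l\le s_l\le n$, estimates (20) and (22) give

$$\sum_j|\lambda_j\,p(\cos\theta_j)|\le C\,w(z)\,\frac{s_l}n\sum_j\big(1+s_l|\theta_j-\varphi|\big)^{-2}\le C\,w(z)\,.$$

Thus $\|E^l\|^*_{k_l,\delta_l}\le C$ for $l\ge1$, and $\|\Lambda^1\|^*_{k_0,\delta_0}\le C$. Since $\|\Lambda^0\|^*_{k_0,\delta_0}\le8e^{4\beta}$, the term $l=0$ in (16) is bounded as well. $\square$

Our second example is the uniform grid $Q_\nu=\{0,1/\nu,\dots,1\}^d$. Coppersmith and Rivlin [5] proved that a univariate polynomial of degree $M\le\nu$, bounded by $1$ at the $\nu+1$ nodes, is bounded by $Ce^{CM^2/\nu}$ on $[0,1]$. They also showed that the order of the exponent is optimal when $M^2/\nu$ is large. In $d$ variables, (2) multiplies this exponent by $d$. The factor $d$ can now be removed.

**Corollary 1** *Let $n,d\ge1$ and $1\le k\le\nu$. If $p\in\mathbb{P}_n$ has degree at most $k$ in each of its $d$ variables, then*

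$$\|p\|_{[0,1]^d}\le\cosh\Big(C\,\frac{nk}\nu\Big)\,\|p\|_{Q_\nu}\,. \tag{23}$$

*In particular, $c_n(Q_\nu,[0,1]^d)\le\cosh(Cn^2/\nu)$ for $n\le\nu$.*

**Proof.** Let $c_M$ be the univariate norming constant in degree $M\le\nu$, and put $y=M^2/\nu$. For $y\le1$ we use the argument of Ehlich and Zeller [8]. The maximum of $|p|$ is attained at an endpoint, which is a node, or at a critical point within $1/(2\nu)$ of a node. Taylor's formula and Markov's inequality $\|p''\|_{[0,1]}\le\frac43M^4\|p\|_{[0,1]}$ then give

$$c_M\le\frac1{1-y^2/6}\le\cosh y\,.$$

Using [5] for $y\ge1$, we obtain $c_M\le\cosh(C_1M^2/\nu)$ for all $M\le\nu$.

If $2k-1\le\nu$, then (12) with $N=k$ gives (23) with $C=4C_1$. Otherwise $k/\nu>1/2$ and $c_k\le e^{C_1k}$. Proposition 1 then gives the constant $(3e^{2C_1})^n$, which is at most $\cosh(Cnk/\nu)$ for $C$ large. $\square$

**Remark 3** When $k^2/\nu$ is large and $k\le n\le kd$, the order $nk/\nu$ in (23) is optimal. To see this, multiply $\lfloor n/k\rfloor$ copies of the univariate example of [5] in different variables. For $k=\nu$, which is the setting of [2, Corollary 8], we get the constant $C^n$ with a base independent of the grid.

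**Remark 4** Since Theorem 1 is pointwise, it also transfers local estimates. Consider the nodes $-1+(2j-1)/\nu$, $1\le j\le\nu$. A special case of a theorem of Rakhmanov [10] states that, for these nodes, $\Phi_M\le C$ on $[-1/2,1/2]$ whenever $M\le\nu/2$.

Let $1\le k\le\nu/4$, and let $p\in\mathbb{P}_n$ have degree at most $k$ in each variable and be bounded by $1$ on the corresponding product grid. Taking $N=\lfloor\nu/2\rfloor-k+1$ in (12) shows that $|p|\le\cosh(Cn/\nu)$ on $[-1/2,1/2]^d$.

We can finally state the consequences for grid search. Let $p_{min},p_{max}$ be the extrema of $p$ on $K$, and let $\tilde p_{min},\tilde p_{max}$ be its extrema on $X$.

**Corollary 2** *Let $X_i\subset K_i$ be real compact sets, let $n\ge1$, and assume that $\gamma=\max_ic_{2n-1}(X_i,K_i)$ is finite. Then, for every $p\in\mathbb{P}_n$,*

$$\max\{p_{max}-\tilde p_{max},\ \tilde p_{min}-p_{min}\}\le\frac{\gamma-1}2\,(\tilde p_{max}-\tilde p_{min})\,. \tag{24}$$

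*Under the assumptions of Theorem 3 or Corollary 1, the same estimate holds with $\gamma$ equal to the constant in (18) or (23), respectively.*

**Proof.** Apply the relevant norming inequality to $p-(\tilde p_{max}+\tilde p_{min})/2$, whose norm on $X$ is $(\tilde p_{max}-\tilde p_{min})/2$. $\square$

Let us compare (24) with the known estimates. The interval bounds of [9, Proposition 2] have this form, but concern Chebyshev grids with $mn+1$ points per axis, $m\ge2$. On those grids (3) remains sharper than what (4) gives. Corollary 2 covers the case $m=1$, as well as arbitrary univariate nodes and products of spheres, simplices or other real compact sets.

For uniform grids, the estimate in [6] leads to a relative error $\mathcal{O}(n^4/\nu^2)$ for fixed $d$; see [9, Proposition 3]. Here the factor in (24) is $\sinh^2(Cnk/(2\nu))$ for all $k\le\nu$. It is at most $C(nk/\nu)^2$ when $\nu\ge nk$, in every dimension, and it multiplies the range actually observed on the grid.

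The number of nodes in a product grid is still exponential in $d$. However, the resolution needed on each factor for a given accuracy does not grow with $d$, and it can be certified on the factors alone. We do not know whether, for large $n$, the degree $2n-1$ in (4) can be lowered when all the factors are subsets of the real line.

## References

[1] H. Alexander and J. Wermer, Polynomial hulls with convex fibers, Math. Ann. 271 (1985), 99–109.

[2] L. Becker, O. Klein, J. Slote, A. Volberg and H. Zhang, Dimension-free discretizations of the uniform norm by small product sets, Invent. Math. 239 (2025), 469–503; arXiv:2310.07926.

[3] H. Bohr, A theorem concerning power series, Proc. London Math. Soc. (2) 13 (1914), 1–5.

[4] J.-P. Calvi and N. Levenberg, Uniform approximation by discrete least squares polynomials, J. Approx. Theory 152 (2008), 82–100.

[5] D. Coppersmith and T.J. Rivlin, The growth of polynomials bounded at equally spaced points, SIAM J. Math. Anal. 23 (1992), 970–983.

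[6] E. de Klerk, J.B. Lasserre, M. Laurent and Z. Sun, Bound-constrained polynomial optimization using only elementary calculations, Math. Oper. Res. 42 (2017), 834–853.

[7] A. Edigarian and E.A. Poletsky, Product property of the relative extremal function, Bull. Polish Acad. Sci. Math. 45 (1997), 331–335.

[8] H. Ehlich and K. Zeller, Schwankung von Polynomen zwischen Gitterpunkten, Math. Z. 86 (1964), 41–44.

[9] F. Piazzon and M. Vianello, A note on total degree polynomial optimization by Chebyshev grids, Optim. Lett. 12 (2018), 63–71.

[10] E.A. Rakhmanov, Bounds for polynomials with a unit discrete norm, Ann. of Math. (2) 165 (2007), 55–88.

[11] J. Siciak, Extremal plurisubharmonic functions in $\mathbb{C}^N$, Ann. Polon. Math. 39 (1981), 175–211.

[12] J. Slote, A. Volberg and H. Zhang, A dimension-free discrete Remez-type inequality on the polytorus, arXiv:2305.10828.

[13] J.F. Zhang and C.P. Kwong, Some applications of a polynomial inequality to global optimization, J. Optim. Theory Appl. 127 (2005), 193–205.
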